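\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\cc}{\mathbf c}
\newcommand{\nn}{\mathbf n}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Non-uniqueness of minimizing martingale transport plans]{Non-uniqueness of minimizing martingale transport plans in every dimension $d\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ and $\nu$ be mutually singular probability measures in convex order on $\R^d$, with $\mu$ absolutely continuous. When $d=1$, exactly one martingale law with these marginals minimizes $\mathbb E|X-Y|$. Ghoussoub, Kim and Lim conjectured that this holds in all dimensions. We show that it fails in the plane, and hence for every $d\geq2$. In our example the dual problem is attained and the minimizers form an infinite-dimensional set. Two of them split almost every point over the vertices of a triangle, and their triangles differ almost everywhere. The measure $\mu$ has compact support. The measure $\nu$ has a singular part and unbounded support, and it can be given a finite moment of any prescribed order. The proof builds a contact layer out of infinite chains of tangent cones. A control argument, using only functions of one variable, keeps a set of chains of positive area inside the layer.
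\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\mu,\nu$ be probability measures on $\R^d$ with finite first moments. Denote by $MT(\mu,\nu)$ the set of their couplings $d\pi=d\pi_x(y)\,d\mu(x)$ for which $\pi_x$ has barycenter $x$ for $\mu$-a.e.\ $x$. This paper concerns uniqueness in the problem
\begin{equation}\label{MOT}
\text{Minimize}\quad \int_{\R^d\times\R^d}|x-y|\,d\pi(x,y)\quad\text{over}\quad \pi\in MT(\mu,\nu).
\end{equation}
This is the martingale version of Monge's problem, and its value is the model-free lower price of a forward start straddle. On the line it has the following counterpart of Brenier's theorem.

\begin{theorem}[Beiglb\"ock--Juillet \cite{BJ}; see also Hobson--Klimmek \cite{HK}]\label{line}
Suppose that $d=1$, that $\mu$ has no atoms, that $\mu\wedge\nu=0$ and that $MT(\mu,\nu)\neq\emptyset$. Then \eqref{MOT} has exactly one solution, and almost all of its kernels $\pi_x$ are carried by two points.
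\end{theorem}

For the corresponding maximization problem, Ghoussoub, Kim and Lim \cite{GKL} observed that uniqueness is lost in the plane, because all martingales with steps of constant length are maximizers. They expected minimization to be more rigid, and proposed the following.

\medskip
\noindent\textbf{Conjecture} (\cite[Conjecture 2]{GKL}). \emph{Let $\mu\ll\mathcal L^d$ and $\mu\wedge\nu=0$. Then {\rm(a)} almost every kernel of a solution of \eqref{MOT} is carried by the vertices of a simplex, and {\rm(b)} the solution is unique.}
\medskip

Both assertions hold if $\nu$ is carried by a countable set \cite{GKL}, or if the marginals are radially symmetric \cite{L1}. De March \cite{DM} disproved (a), but his construction produces problems with a unique optimizer, so it does not decide (b). Lim \cite{L1} also refers to a counterexample to the conjecture, Example 2.9 of an early version of \cite{L2}. We have not seen that example and cannot compare it with ours. Subject to this caveat, we know of no earlier proof that (b) fails in the plane.

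We shall prove that (b) is false for every $d\ge2$ (Theorem \ref{main}). It is false even among the minimizers that satisfy (a), and even when the dual problem is attained. Our target measure has a singular part and unbounded support, both of which the conjecture allows.

We first explain informally where the difficulty lies. Call a function $y\mapsto|y-x|+L(y)$, with $L$ affine, a \emph{cone with apex $x$}. A plan is optimal if each $\pi_x$ lives where a cone with apex $x$ touches a fixed function $\beta$ from above. The set of such pairs $(x,y)$ is a contact layer in the sense of \cite{GKL}. In the plane, four contact points allow us to alter $\pi_x$ by a multiple of their affine dependence. To obtain a second minimizer, these alterations must cancel in the second marginal.

A cone with a given apex has only three parameters. A fourth contact is therefore an equation on $\beta$, and this equation has to hold for a set of apexes of positive area. One can solve it by letting the fourth point sweep out a new patch, on which $\beta$ is defined as an envelope. Envelopes are used in this way in \cite[Section 7]{BJ} and in \cite{DM}. But the signed mass left on the new patch must then be removed by a second family of cones. That family creates another patch, and so on.

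We let this process run forever, with masses that decay geometrically. Each cone shares one contact point with its predecessor and one with its successor. Its other two contact points lie on the coordinate axes, where signed mass is cancelled by mirror images. The decay of the masses makes the recursion for $\beta$ exponentially unstable. The only means of correcting it are the values of $\beta$ along the axes, which are functions of one variable, whereas the errors depend on two. We show that such corrections suffice if the patches are repeatedly cut into small pieces and a summable proportion of their area is discarded. The device of discarding thin sets comes from Lusin-type theorems such as Alberti's \cite{A}. We also use the classical decomposition of a polynomial into ridge polynomials, as in \cite{LS}.

Section 2 states the results and reduces them to the construction of a family of chains. Section 3 describes one explicit chain, and Section 4 its second order structure. In Section 5 we write the passage from one cone to the next as a control system. The construction is completed in Section 6, using a steering theorem proved in the Appendix.

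\section{Main results}

\begin{theorem}[\bf Non-uniqueness of minimizers]\label{main}
Let $d\geq2$ and $N\ge1$. There are probability measures $\mu,\nu$ on $\R^d$ with $\mu\ll\mathcal L^d$ compactly supported, $\mu\wedge\nu=0$ and $\int|y|^Nd\nu<\infty$, for which the following hold.
\begin{enumerate}
\item Problem \eqref{MOT} has two solutions $\pi^+,\pi^-$ such that, for $\mu$-a.e.\ $x$, the sets $\supp\pi_x^+$ and $\supp\pi^-_x$ are the vertex sets of two different triangles.
\item The set of solutions of \eqref{MOT} is infinite-dimensional.
\item The dual problem is attained. More precisely, there are a Lipschitz function $\beta$ and affine functions $L_x$, with bounded coefficients that are Borel in $x$, such that for $\mu$-a.e.\ $x$
\[
\beta(y)\le|y-x|+L_x(y)\quad\text{for all }y\in\R^d,
\]
with equality on $\supp\pi^\pm_x$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Theorem \ref{line}, the range $d\ge2$ is optimal. We make no assertion about absolutely continuous or compactly supported targets, and we do not claim that the density of $\mu$ is bounded.
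\end{remark}

The geometric content is in the next statement. Write $\mathcal Q=[0,\infty)^2$.

\begin{theorem}[\bf A family of infinite chains of positive area]\label{chains}
Let $N\geq 1$. There is a compact set $E\subset\R^2$ of positive area with the following property. For each $n\geq0$ there are, depending continuously on $t\in E$, a cone
\[
\zeta_{n,t}(y)=|y-X_n(t)|+L_{n,t}(y),
\]
two probability measures $P^\pm_{n,t}$ on $\mathcal Q$ and a number $W_n(t)>0$, such that:
\begin{enumerate}
\item The point $X_n(t)$ lies in the interior of $\mathcal Q$. Its norm and the coefficients of $L_{n,t}$ are bounded by $1/4$. The map $(n,t)\mapsto X_n(t)$ is injective, and each $X_n$ is the restriction of a local diffeomorphism.
\item The measures $P^\pm_{n,t}$ have barycenter $X_n(t)$, and their supports are the vertex sets of two different triangles. Each vertex has norm at most $3^{n+1}$, and either lies on an axis or has norm at least $1/2$.
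\item On $\supp P_{n,t}^\pm$ we have $\zeta_{n,t}\le\zeta_{m,t'}$ for all $m\ge0$ and $t'\in E$.
\item We have $\sum_n3^{nN}\max_E W_n<\infty$, and the signed measure
\[
\delta_{Y(s(t))}+\sum_{n\ge0}W_n(t)\,(P^+_{n,t}-P^-_{n,t})
\]
is carried by the axes. Here $Y$ is a continuous curve, and $s$ is a smooth real function without critical points, defined near $E$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Let first $d=2$, and let $\mathcal G$ be the group of the four matrices $\diag(\pm1,\pm1)$. For $|a|\le1$ put $P^a_{n,t}=\frac{1+a}2P^+_{n,t}+\frac{1-a}2P^-_{n,t}$. For a Borel function $h:E\to[-1,1]$ define
\[
\pi^h=\frac1Z\sum_{g\in\mathcal G}\sum_{n\ge0}\int_E W_n(t)\;\delta_{gX_n(t)}\otimes g_\#P^{\,h(t)\det g}_{n,t}\;dt ,
\]
where $Z=4\sum_n\int_EW_n\,dt$. This is a martingale plan. Its first marginal $\mu$ does not depend on $h$, and it is absolutely continuous and compactly supported by Theorem \ref{chains}(1). Since $(g,n,t)\mapsto gX_n(t)$ is injective, the formula is the disintegration of $\pi^h$. In particular, $\pi^h$ determines $h$ almost everywhere. Let $\nu$ be the second marginal of $\pi^0$. By (1), (2) and (4), it is singular with respect to $\mu$ and has a finite moment of order $N$.

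If a signed measure $\lambda$ is carried by the axes, then $\sum_g(\det g)\,g_\#\lambda=0$, because every point of an axis is fixed by a reflection in $\mathcal G$. By (4), the second marginal of $\pi^h-\pi^0$ therefore equals
\[
-\frac1{2Z}\sum_{g\in\mathcal G}(\det g)\,g_\#Y_\#s_\#(h\,dt).
\]
So $\pi^h\in MT(\mu,\nu)$ whenever $s_\#(h\,dt)=0$.

Replacing $E$ from the outset by a smaller compact set of positive area, we may assume that $s$ is the first coordinate of a chart $(s,s')$ near $E$. Under normalized area on $E$, the conditional laws of $s'$ given $s$ have no atoms. Let $h_0=1$ below their medians and $h_0=-1$ elsewhere. Then $h=h_0\cdot(\phi\circ s)$ satisfies $s_\#(h\,dt)=0$ for every Borel $\phi$ with $|\phi|\le1$. This gives an infinite-dimensional family in $MT(\mu,\nu)$, which contains $\pi^\pm:=\pi^{\pm h_0}$.

It remains to prove optimality. Subtract $y\cdot(1,1)$ from every $L_{n,t}$. This preserves (3) of Theorem \ref{chains} and makes all partial derivatives of $L_{n,t}$ negative. For $y\in\R^2$ let $\bar y$ be the point of $\mathcal Gy$ in $\mathcal Q$, and set $\beta(y)=\inf_{n,t}\zeta_{n,t}(\bar y)$. This function is Lipschitz and $\mathcal G$-invariant, and
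\[
\beta(y)\le\zeta_{n,t}(\bar y)\le\zeta_{n,t}(y),
\]
with equality throughout on $\supp P^\pm_{n,t}$. Thus assertion (3) of Theorem \ref{main} holds with $L_{gX_n(t)}=L_{n,t}\circ g$. Integrating gives
\[
\int|x-y|\,d\pi\ge\int\beta\,d\nu-\int L_x(x)\,d\mu(x)\quad\text{for all }\pi\in MT(\mu,\nu),
\]
with equality for every plan in our family.

For $d>2$, multiply both marginals by the uniform law on $[0,1]^{d-2}$ and let the plans leave the new coordinates fixed. The same dual functions work, since the projection onto $\R^2$ does not increase distances.
\end{proof}

The rest of the paper proves Theorem \ref{chains}.

\section{A self-similar chain of cones}

Write $e(\theta)=(\cos\theta,\sin\theta)$, $e(\theta)^\perp=e(\theta+\pi/2)$ and $e_1=e(0)$. Let $R$ be the reflection that exchanges the two coordinates. Our apexes will tend to the origin, while the shared contact points will tend to infinity.

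\subsection{Two scales}
Let $\Lambda$ be close to $2$, let $\eps_0>0$ be small, and put $\eps_n=\eps_0(2\Lambda)^{-n}$. The \emph{cone of level $n$} with parameter $\cc=(x,\alpha,\gamma)\in\R^2\times\R\times\R^2$ is
\[
\zeta_{n,\cc}(y)=|y-\eps_02^{-n}R^nx|+\eps_02^{-n}\big(\alpha+\Lambda^{-n}\gamma\cdot R^ny\big).
\]
We examine it at two scales:
\begin{align*}
\zeta_{n,\cc}(\Lambda^nR^ny)&=\Lambda^n|y|+\eps_02^{-n}G^{\eps_n}(\cc,y),\\
\zeta_{n,\cc}(\eps_02^{-n}R^ny)&=\eps_02^{-n}H^{\eps_n}(\cc,y),
\end{align*}
where
\[
G^\eps(\cc,y)=\frac{|y-\eps x|-|y|}{\eps}+\alpha+\gamma\cdot y,\qquad H^\eps(\cc,y)=|y-x|+\alpha+\eps\gamma\cdot y .
\]
For $y\ne0$, the function $G^\eps$ is analytic across $\eps=0$, and
\[
G^0(\cc,y)=\alpha-x\cdot y/|y|+\gamma\cdot y
\]
is linear in $\cc$. In the large scale units of level $n$, a cone of level $n+1$ is represented by $\T G^{\eps_{n+1}}(\cc,\cdot)$, where
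\[
(\T\phi)(y)=\tfrac12\phi(Ry/\Lambda).
\]
On the functions $G^0(\cc,\cdot)$, the operator $\T$ acts as the contraction $\cc\mapsto(\frac12Rx,\frac12\alpha,\frac1{2\Lambda}R\gamma)$.

A cone will have contact points $y_1,y_2,y_3$ at the large scale and $y_4$ at the small scale. Their actual positions are
\begin{equation}\label{positions}
Y_i=\Lambda^nR^ny_i\quad(i=1,2,3),\qquad Y_4=\eps_02^{-n}R^ny_4 .
\end{equation}
The point $y_1$ will be shared with the next cone, and $y_2$ with the previous one. The points $y_3$ and $y_4$ always lie on the horizontal axis. Put $G_i^\eps=G^\eps$ for $i\le3$ and $G^\eps_4=H^\eps$.

\begin{definition}
A configuration $(\cc,y_1,\dots,y_4)$ is \emph{balanced}, with weights $\sigma_i$, if
\begin{equation}\label{balance}
\sum_{i=1}^4\sigma_i\,\partial_\cc G_i^\eps(\cc,y_i)=0,\qquad \sigma_2=-1 .
\end{equation}
\end{definition}

The $\alpha$- and $\gamma$-components of \eqref{balance} say that $\sigma$ is an affine dependence of the points $Y_i$. The $x$-component says that it is also a dependence of the unit vectors pointing from the apex to these points. This is the first order condition on contact layers used in \cite{GKL,DM}.

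The first lemma shows that cones of distant levels do not interfere. Put
\[
\cc^\circ=\big((1,\tfrac12),\,0,\,(\tfrac25,\tfrac1{10})\big).
\]

\begin{lemma}\label{separation}
There is $\iota\in(0,\frac1{10})$ with the following property. Suppose that $|\Lambda-2|$, $\eps_0$, $|\cc-\cc^\circ|$, $|\cc'-\cc^\circ|$ and $|y-e_1|$ are less than $\iota$, and let $m,n\geq 0$. Then $\zeta_{m,\cc'}>\zeta_{n,\cc}$ at the point $\Lambda^nR^ny$ if $m\notin\{n-1,n\}$, and at the point $\eps_02^{-n}R^ny$ if $m\neq n$.
\end{lemma}

\begin{proof}
Let $j=m-n$. At the first point, $(\zeta_{m,\cc'}-\Lambda^n|y|)/(\eps_02^{-n})$ equals
\[
2^{-j}\big(\alpha'-R^jx'\cdot y/|y|+O(\eps_0)\big)+(2\Lambda)^{-j}R^j\gamma'\cdot y .
\]
This tends to $0$ as $j\to+\infty$ and to $+\infty$ as $j\to-\infty$, uniformly for small $\iota$. At the central values of the parameters it equals $-\tau+\frac25\tau^2$, where $\tau=2^{-j}$ for even $j$ and $\tau=2^{-j-1}$ for odd $j$. Among the integer powers of $4$, this expression takes its least value $-\frac35$ only at $\tau=1$, that is, for $j\in\{-1,0\}$. The first claim follows by continuity.

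At the second point, $\zeta_{m,\cc'}/(\eps_02^{-n})$ equals $|y-2^{-j}R^jx'|+2^{-j}\alpha'+O(\eps_0)$. This is uniformly close to $1$ for large positive $j$, and tends uniformly to $+\infty$ as $j\to-\infty$. At the central values it is $\frac12$ for $j=0$ and at least $\frac34$ for $j\ne0$.
\end{proof}

\subsection{The configuration at $\eps=0$}
In polar coordinates $y=re(\theta)$, define
\[
\Psi_{\varphi,k,\varrho}(y)=\sin(\theta-\varphi)\Big(1+k\tan\frac{\theta-\varphi}2-\frac r\varrho\Big).
\]
Then $\Psi_{\varphi,k,\varrho}=G^0(\nn,\cdot)$, with
\begin{equation}\label{param}
\nn=\big(k\,e(\varphi)-e(\varphi)^\perp,\ k,\ -e(\varphi)^\perp/\varrho\big).
\end{equation}
This function vanishes on the ray of angle $\varphi$, and has a critical point at $\varrho\, e(\varphi)$.

We use three parameters: a small angle $\vartheta>0$, an angle $\omega$ close to $\theta_1:=\pi/2-\vartheta$, and a small number $k$. Let $y_2=e(\vartheta)$ and
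\[
\psi=\Psi_{0,\,\tan(\omega/2),\,\varrho},\qquad \tilde\psi=\Psi_{\theta_1,\,\tan((\omega-\theta_1)/2),\,\tilde\varrho},
\]
with $\varrho,\tilde\varrho$ chosen so that both functions vanish at $y_2$. Let $y_1=\Lambda e(\theta_1)$ be the zero of $\psi$ on the ray of angle $\theta_1$. This defines
\[
\Lambda=\frac{1+\tan(\omega/2)\tan(\theta_1/2)}{1+\tan(\omega/2)\tan(\vartheta/2)},
\]
and gives $y_1=\Lambda Ry_2$. Let $y_3=r_3e_1$ be the zero of $\tilde\psi$ on the positive horizontal axis. Both $\psi$ and $\tilde\psi$ then vanish at $y_1,y_2,y_3$.

Define $\cc^*=(x^*,\alpha^*,\gamma^*)$ by the linear equation
\begin{equation}\label{selfsimilar}
G^0(\cc^*,\cdot)-\T G^0(\cc^*,\cdot)=\tfrac34\Psi_{\theta_1,k,\Lambda}.
\end{equation}
It makes consecutive cones tangent at $y_1$. Finally, let $y_4$ be the point at which the ray from $x^*$ in the direction $-e(\omega)$ meets the horizontal axis.

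Let $m_1$ and $m_2$ be the values of $\frac d{d\theta}\log\big(1+\tan\frac\omega2\tan\frac\theta2\big)$ at $\theta_1$ and at $\vartheta$, respectively. Both are positive. Put $k_0=m_1-m_2$.

\begin{lemma}\label{skeleton}
One can fix $\vartheta$ and $\omega\in(\vartheta,\theta_1)$ so that $4\cdot3^N\tan\vartheta<1$, $k_0>0$, and the following hold for all $k$ near $k_0$.
\begin{enumerate}
\item The quantities $|\Lambda-2|$, $|\cc^*-\cc^\circ|$ and $|y_i-e_1|$, $i=2,3,4$, are less than $\iota/2$.
\item The configuration is balanced at $\eps=0$, with $\sigma_1=\Lambda^{-1}\tan\vartheta$ and $\sigma_3>0>\sigma_4$. Any three of the four covectors in \eqref{balance} are independent.
\item $\Psi_{\theta_1,k,\Lambda}(\Lambda Ry_3)>0$.
\item The Jacobian determinants of $(\psi,\tilde\psi)$ at $y_1$ and at $y_2$ are nonzero and have opposite signs.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (2). The covector $\partial_\cc H^0(\cc^*,y_4)=(e(\omega),1,0)$ takes the value $k(1+\cos(\omega-\varphi))-\sin(\omega-\varphi)$ on the vector \eqref{param}. It therefore annihilates the parameters of $\psi$ and $\tilde\psi$, and so do the other three covectors. These two parameters are independent in $\R^5$, so the four covectors are dependent.

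Any such dependence is an affine dependence of the unit vectors
\begin{equation}\label{directions}
e(\theta_1),\quad e(\vartheta),\quad e_1,\quad -e(\omega).
\end{equation}
These are distinct points of a circle. Their dependence is unique up to a factor, and its signs alternate in the cyclic order $3,2,1,4$. The second coordinate of $\sigma_1y_1-y_2+\sigma_3y_3=0$ gives the value of $\sigma_1$.

For the remaining claims, first take $\omega=\theta_1$ and $k=k_0$. With $T=\tan(\theta_1/2)$ and $T'=\tan(\vartheta/2)<T$, we have
\[
m_1=\frac T2,\qquad m_2=\frac T2\cdot\frac{1+T'^2}{1+TT'} .
\]
Thus $k_0>0$, and $k_0\to0$ as $\vartheta\to0$. Moreover $\tilde\psi=\sin(\theta-\theta_1)(1-r)$, so $r_3=1$. As $\vartheta\to0$ we have $\Lambda\to2$, and \eqref{selfsimilar} becomes
\[
x-\tfrac12Rx=\tfrac34e_1,\qquad\alpha=0,\qquad\gamma-\tfrac14R\gamma=\tfrac38e_1 .
\]
The solution is $\cc^\circ$. This gives (1) for small $\vartheta$. The number in (3) is $\sin\vartheta\,(1+kT'-r_3)$, which is positive.

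For (4), use the coordinates $(r,\theta)$. At $y_1$ we have $\psi_r<0$, $\tilde\psi_r=0$ and $\tilde\psi_\theta<0$, so the Jacobian is positive. At $y_2$ we have $\psi_\theta>0$, $\tilde\psi_\theta=0$ and $\tilde\psi_r>0$, so it is negative.

All these inequalities are strict. They persist, with $\vartheta$ fixed, when $\omega$ is slightly decreased and $k$ is near $k_0$.
\end{proof}

Since $\omega<\theta_1$, the origin is interior to the convex hull of the vectors \eqref{directions}, and no two of them are opposite.

\section{Second order structure of the chain}

From now on we use the coordinates $(\log r,\theta)$ near $y_1$ and $y_2$, and the abscissa along the axis near $y_3$ and $y_4$. The map $y\mapsto Ry/\Lambda$ is then affine, with linear part $J$, and the function \eqref{selfsimilar} has Hessian $D$ at $y_1$, where
\[
J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad D=\frac34\begin{pmatrix}0&-1\\-1&k\end{pmatrix}.
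\]

Let $\mathcal N\subset\R^5$ be the common kernel of the four covectors in \eqref{balance}. It is a plane. It projects bijectively onto the $x$-component, because an affine function vanishing at $0,y_1,y_2$ is zero. We identify $\mathcal N$ with $\R^2$ using the following basis: $\nn_1$ is the parameter of $\psi$, and $\nn_2$ is the element with $x$-component $-e(\omega)$. The $x$-component $(\tan\frac\omega2,-1)$ of $\nn_1$ is not parallel to $e(\omega)$, so this is indeed a basis.

Let $B_i$ be the matrix whose two rows are the $y$-derivatives of $\partial_\cc G^0_i\,\nn_1$ and $\partial_\cc G^0_i\,\nn_2$ at $(\cc^*,y_i)$. Let $Q$ be the restriction of $\sum\sigma_i\partial^2_\cc G^0_i$ to $\mathcal N$. Then
\begin{equation}\label{B}
\det B_1\det B_2<0,\qquad B_3=\binom0{d_3},\qquad B_4=\binom{d_4}0,\qquad Q=\diag(\sigma_4q_0,0),
\end{equation}
with $d_3,d_4\neq0$ and $q_0>0$. The first assertion is Lemma \ref{skeleton}(4). For the second, note that $\psi$ vanishes on the axis, while $G^0(\nn_2,re_1)=(1+\cos\omega)(1-r/r_3)$. The last two hold because $G^0$ is linear in $\cc$, and the Hessian of the norm at $y_4-x^*$ is a positive multiple of the projection onto $e(\omega)^\perp$.

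We now choose the Hessians $F_i$ of the gap between a cone and the dual function at the four contact points.

\begin{definition}
A \emph{Hessian datum} consists of positive definite $2\times2$ matrices $F_1,F_2$ and positive numbers $F_3,F_4$ such that, with $\Xi_i=B_iF_i^{-1}B_i^T$,
\begin{equation}\label{datum}
F_1=D+\tfrac12JF_2J,\qquad \sum_{i=1}^4\sigma_i\Xi_i=Q .
\end{equation}
Its \emph{transfer matrix} is $M=JF_1^{-1}B_1^TB_2^{-T}F_2$.
\end{definition}

The matrix $M$ will be the linearized map from one shared patch to the next. We need it to contract and to rotate.

\begin{lemma}\label{hessians}
There are $k$ near $k_0$ and an analytic family of Hessian data, with parameters $(\lambda_1,\lambda_2)$, such that at one member of the family:
\begin{enumerate}
\item $M$ is conjugate to $\rho O$, where $0<\rho<1$ and $O$ is a rotation by an irrational multiple of $\pi$;
\item the map $(\lambda_1,\lambda_2)\mapsto(\tr M,\det M)$ has an invertible differential.
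\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{B}, the second equation in \eqref{datum} reads
\begin{equation}\label{diagonal}
\Xi_2-\sigma_1\Xi_1=\diag\big(\sigma_4(d_4^2/F_4-q_0),\ \sigma_3d_3^2/F_3\big).
\end{equation}
It determines positive $F_3,F_4$ as soon as the left side is diagonal, with a negative first entry and a positive second entry. We try
\[
\Xi_2=\begin{pmatrix}\lambda_1&o\\o&1/\lambda_2\end{pmatrix},\qquad
\Xi_2^{-1}=\frac1{\lambda_1-\lambda_2o^2}\begin{pmatrix}1&-\lambda_2o\\-\lambda_2o&\lambda_1\lambda_2\end{pmatrix},
\]
and set $F_2=B_2^T\Xi_2^{-1}B_2$ and $F_1=D+\frac12JF_2J$. These two matrices are analytic across $\lambda_2=0$.

Let $\ell_i=B_i^Te_1=\nabla\psi(y_i)$ for $i=1,2$. This is a positive multiple of $(-1,m_i)$. Put $\ell=J\ell_2$. At $\lambda_2=0$ we have
\[
F_1=D+\ell\ell^T/(2\lambda_1),
\]
whatever the value of $o$. The vector $\mathbf v=(-m_2,1)$ is orthogonal to $\ell$, and satisfies $\mathbf v^TD\mathbf v=\frac34(2m_2+k)>0$. So $F_1$ is positive definite for small $\lambda_1>0$, and as $\lambda_1\to0$,
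\[
(\Xi_1)_{11}=\ell_1^TF_1^{-1}\ell_1\longrightarrow\frac{(\ell_1\cdot\mathbf v)^2}{\mathbf v^TD\mathbf v}>0 .
\]
Fix $\lambda_1^0>0$ so small that, at $k=k_0$ and $\lambda_2=0$, we have $F_1>0$ and $\lambda_1^0<\sigma_1(\Xi_1)_{11}$.

The right side of the equation $o=\sigma_1(\Xi_1)_{12}$ does not depend on $o$ when $\lambda_2=0$. So this equation defines $o$ as an analytic function on a small ball around $(k,\lambda_1,\lambda_2)=(k_0,\lambda_1^0,0)$. Each point of this ball with $\lambda_2>0$ gives a Hessian datum.

Since $\det J=-1$, \eqref{B} shows that $\det M$ is $\lambda_2$ times a positive analytic function. At $\lambda_2=0$ we have $M=\lambda_1^{-1}JF_1^{-1}\ell_1\ell_2^T$, and the formula for the inverse of a rank one perturbation gives
\[
\tr M=\frac{2\,\ell^TD^{-1}\ell_1}{2\lambda_1+\ell^TD^{-1}\ell},\qquad D^{-1}=-\frac43\begin{pmatrix}k&1\\1&0\end{pmatrix}.
\]
The numerator is a nonzero constant times $m_1-m_2-k=k_0-k$.

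Two consequences follow. First, $(k,\lambda_2)\mapsto(\tr M,\det M)$ is a local diffeomorphism at the center of the ball, where its value is $(0,0)$. So $(\tr M)^2<4\det M<4$ on a nonempty open set, on which $\lambda_2>0$ and $(\tr M,\det M)$ is a submersion. Second, the Jacobian in (2) is nonzero when $\lambda_2=0$ and $k\ne k_0$. By analyticity it is nonzero on a dense open set. In the intersection of the two open sets, choose a point where the argument of the eigenvalues is an irrational multiple of $\pi$.
\end{proof}

We fix this $k$ and this Hessian datum. From now on, constants may depend on them.

\section{Propagation of contact elements}

Write $\eps'=\eps/(2\Lambda)$. We first continue the configuration to $\eps\ne0$.

\begin{lemma}\label{exact}
For small $\eps$ there is a balanced configuration $(\cc(\eps),y_1,y_2,y_3(\eps),y_4(\eps))$, analytic in $\eps$ and equal to that of Section 3 at $\eps=0$, such that $G^\eps(\cc(\eps),\cdot)$ and $\T G^{\eps'}(\cc(\eps'),\cdot)$ have the same value and gradient at $y_1$.
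\end{lemma}

\begin{proof}
Keep $x=x^*$. Equation \eqref{balance} does not involve $(\alpha,\gamma)$. We solve it for the five real unknowns $y_3,y_4,\sigma_1,\sigma_3,\sigma_4$ by the implicit function theorem. A vector in the kernel of the linearization satisfies $\sigma_3B_3\dot y_3+\sigma_4B_4\dot y_4=0$, as one sees by restricting to $\mathcal N$. Hence $\dot y_3=\dot y_4=0$ by \eqref{B}, and then $\dot\sigma=0$ by Lemma \ref{skeleton}(2).

For the affine function $A_\eps(y)=\alpha(\eps)+\gamma(\eps)\cdot y$, the tangency condition has the form $A_\eps-\T A_{\eps'}=\tilde A_\eps$. Here $\tilde A_\eps$ is a given affine function, analytic in $\eps$. The convergent series $A_\eps=\sum_{j\ge0}\T^j\tilde A_{\eps(2\Lambda)^{-j}}$ solves this equation.
\end{proof}

Let $\xi_i$ denote the displacement from the $i$-th point of this configuration, in the coordinates of Section 4. Define reference functions and gaps by
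\begin{gather*}
\beta_i^\eps=G_i^\eps(\cc(\eps),\cdot)-\tfrac12\xi_i\cdot F_i\xi_i\quad(i=2,3,4),\qquad\beta_1^\eps=\T\beta_2^{\eps'},\\
\Gamma_i^\eps(\cc,\xi_i)=G_i^\eps(\cc,\cdot)-\beta_i^\eps .
\end{gather*}
Each $\Gamma_i^\eps(\cc(\eps),\cdot)$ vanishes with its gradient at $0$, and has Hessian $F_i+O(\eps)$ there. For $i=1$ this follows from Lemma \ref{exact} and \eqref{datum}. Consider the system
\begin{equation}\label{system}
\Gamma^\eps_i=S_i,\quad\partial_{\xi_i}\Gamma^\eps_i=p_i\quad(1\le i\le4),\qquad\sum_i\sigma_i\partial_\cc\Gamma^\eps_i=0,\quad \sigma_2=-1.
\end{equation}
Along any smooth family of solutions with fixed $\eps$,
\begin{equation}\label{contact}
\sum_i\sigma_i\,(dS_i-p_i\cdot d\xi_i)=\sum_i\sigma_i\,\partial_\cc\Gamma^\eps_i\,d\cc=0 .
\end{equation}

We call $z=(\xi,p,S)\in\R^2\times\R^2\times\R$ a \emph{contact element}. The \emph{$1$-graph} of a function $u$ is the set of elements $(\xi,\nabla u(\xi),u(\xi))$. A surface on which $dS=p\cdot d\xi$, and which projects diffeomorphically to the $\xi$-plane, is a $1$-graph. The incoming element of \eqref{system}, and the outgoing element in the coordinates of the next level, are
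\[
z=(\xi_2,p_2,S_2),\qquad z'=(\xi',p',S')=(J\xi_1,\,2Jp_1,\,2S_1).
\]

\begin{lemma}\label{step}
Near the reference configuration, \eqref{system} determines all its other variables as analytic functions of $\eps$, $z$ and $(S_3,p_3,S_4,p_4)$. At $\eps=0$, with the last four variables equal to zero, the linearization of $z\mapsto z'$ sends $(\xi,0,0)$ to $(M\xi,0,0)$.
\end{lemma}

\begin{proof}
Linearize at $\eps=0$, with $S_2=S_3=S_4=0$. The variation $\nn$ of $\cc$ then lies in $\mathcal N$, and $S_1=0$. The remaining equations are
\begin{equation}\label{linear}
B_i^T\nn+F_i\xi_i=p_i\quad(1\le i\le4),\qquad\sum_i\sigma_iB_i\xi_i+Q\nn=0,
\end{equation}
together with three equations that determine the variation of $\sigma$. The equation for $i=2$ determines $\nn$. Those for $i=3,4$ determine $\xi_3,\xi_4$, the last one determines $\xi_1$, and that for $i=1$ determines $p_1$. So the implicit function theorem applies.

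If $p_2=p_3=p_4=0$, then $\nn=-B_2^{-T}F_2\xi_2$. By \eqref{datum}, the last equation becomes $B_1\xi_1=-\Xi_1\nn$. Hence $\xi_1=-F_1^{-1}B_1^T\nn$ and $p_1=0$.
\end{proof}

At level $0$ there is no previous cone, and we confine $y_2$ to a curve.

\begin{lemma}\label{first}
At level $0$, one can restrict $\xi_2$ to a line $\{s\mathbf e:s\in\R\}$, and replace the quadratic terms in $\beta_2^\eps$ and $\beta_4^\eps$ by others with positive $F_2$ and $F_4$, so that the following holds for small $\eps$.

The solutions of \eqref{system} with $S_i=p_i=0$ for $i=2,3,4$ form an analytic family parametrized by $\xi_1$. On this family $s$ has no critical points. The elements $z'$ form the $1$-graph of a function $u(\xi)=O(|\eps||\xi|^2+|\xi|^3)$, holomorphic in a fixed complex neighborhood of $0$.
\end{lemma}

\begin{proof}
Take $\mathbf e=B_2^{-1}(\lambda_2o,1)^T$, and use the quadratic term $\frac12\lambda_2s^2$ in $\beta^\eps_2$. The function $\beta_1^\eps$ is left unchanged. The matrix $\Xi_2$ is then replaced by $\lambda_2^{-1}(B_2\mathbf e)(B_2\mathbf e)^T$. This differs from $\Xi_2$ only in its first entry, which is $\lambda_2o^2<\lambda_1$. So \eqref{diagonal} remains true with a new positive $F_4$.

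The linearized equations \eqref{linear} now give $\nn=-B_1^{-T}F_1\xi_1$, $p_1=0$ and $\lambda_2s=-(\lambda_2o,1)\cdot\nn$. The implicit function theorem yields the family, and $ds\ne0$. By \eqref{contact}, the elements $z'$ form a $1$-graph. It passes through $0$ for every $\eps$, and is tangent to $\{p=0\}$ when $\eps=0$.
\end{proof}

At the later levels we are free to prescribe $S_i$ as a function of $\xi_i$, for $i=3,4$. These functions are our controls. We now put the resulting system in a normal form.

\begin{definition}\label{model}
A \emph{model system} is a sequence of maps $\Phi_n^\circ:(z,a,b)\mapsto(z',s)$, where $a,b,s\in\R^2$ are indexed by $i\in\{3,4\}$, of the form
\begin{align*}
\xi'&=\xi-\textstyle\sum_ib_iw_{n,i},& S'&=\kappa\big(S+\textstyle\sum_ia_i+q(O^np,b)\big),\\
p'&=\kappa\big(p+\textstyle\sum_ib_iv_{n,i}\big),& s_i&=v_{n,i}\cdot\xi+l_i(O^np,b).
\end{align*}
Here $\kappa>1$, $O$ is a rotation by an irrational multiple of $\pi$, $v_{n,i}=O^{-n}v_i$, $w_{n,i}=O^{-n}w_i$, $q$ is a quadratic form, and the $l_i$ are linear. We also require:
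\begin{enumerate}
\item[(H1)] $dS'-p'\cdot d\xi'$ is a linear combination of $dS-p\cdot d\xi$ and the forms $da_i-b_i\,ds_i$;
\item[(H2)] with $\R^2=\C$, the numbers $w_3\bar v_3$ and $w_4\bar v_4$ are linearly independent over $\R$.
\end{enumerate}
\end{definition}

For $i=3,4$ put $s_i=\xi_i$, $a_i=-\sigma_i^*S_i$ and $b_i=-\sigma_i^*p_i$, where $\sigma^*$ denotes the constant weights of Lemma \ref{skeleton}. Lemma \ref{step} gives maps $(z,a,b)\mapsto(z',s)$ that fix the origin. They satisfy (H1) by \eqref{contact}.

\begin{lemma}\label{normal}
There is a change of variables
\begin{equation}\label{change}
(\xi,p,S)\mapsto\big(A(\xi+Vp),\ A^{-T}p,\ S+\tfrac12p\cdot Vp\big),\qquad V=V^T,
\end{equation}
with the following property. After making it, put $r_n=r_0\rho^n$, and at level $n$ substitute
\[
(r_nO^n\xi,\ r_nO^np,\ r_n^2S,\ r_n^2a,\ r_nb,\ r_ns)\quad\text{for}\quad(\xi,p,S,a,b,s).
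\]
For small $r_0$ and $\eps_0$, the resulting maps $\Phi_n$, taken at $\eps=\eps_n$, satisfy {\rm(H1)}. They are holomorphic on the complex ball of radius $10$, where they differ from a fixed model system by $O(r_n+\eps_n)$.
\end{lemma}

\begin{proof}
Give $\xi,p,b,s$ weight one and $S,a$ weight two. By \eqref{contact} at the origin, $S'$ has no linear terms of weight one, for any $\eps$. The \emph{principal part} of the map is obtained by setting $\eps=0$ and keeping the terms of weight one in $\xi',p',s$ and of weight two in $S'$. After rescaling, all other terms are $O(r_n+\eps_n)$. With $\kappa_0=2/\sigma_1^*>1$, the principal part satisfies
\begin{equation}\label{principal}
dS'-p'\cdot d\xi'=\kappa_0\Big(dS-p\cdot d\xi+\sum_i(da_i-b_i\,ds_i)\Big).
\end{equation}

For $b=0$, the linear map $(\xi,p)\mapsto(\xi',p')$ therefore multiplies the symplectic form by $\kappa_0$. It acts as $M$ on $\{p=0\}$, so its other two eigenvalues have modulus $\kappa_0/\rho>\sqrt{\kappa_0}$. Their invariant plane is Lagrangian and transversal to $\{p=0\}$. It thus has the form $\{\xi=-Vp\}$ with $V$ symmetric. Choose $A$ with $AMA^{-1}=\rho O$. The change \eqref{change} preserves $dS-p\cdot d\xi$, and after it
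\[
\xi'=\rho O\big(\xi-\textstyle\sum b_iw_i\big),\qquad p'=\kappa_0\rho^{-1}O\big(p+\textstyle\sum b_iv_i\big),\qquad s_i=\tilde v_i\cdot\xi+l_i(p,b)
\]
for some vectors $v_i,w_i,\tilde v_i$.

Insert these formulas in \eqref{principal}. The differential of $\kappa_0^{-1}S'-S-\sum a_i$ is then $\sum b_i(v_i-\tilde v_i)\cdot d\xi$ plus a form in the variables $(p,b)$ alone. Since it is closed, $\tilde v_i=v_i$, and the function is a quadratic form $q(p,b)$. Rescaling now gives the formulas of Definition \ref{model}, with $\kappa=\kappa_0/\rho^2$.

To check (H2), impose $b_i=c_is_i$ with small constants $c_i$. To first order in $c$, the two small eigenvalues of $(\xi,p)\mapsto(\xi',p')$ are those of $\rho O(I-\sum c_iw_iv_i^T)$. So one of them is multiplied by $1-\frac12\sum c_iw_i\bar v_i+O(|c|^2)$.

In \eqref{linear}, imposing $b_i=c_is_i$ amounts to replacing $F_i$ by $F_i+c_i/\sigma_i^*$. Let $(\tilde F_i)$ be a nearby Hessian datum, and take $c_i=\sigma_i^*(\tilde F_i-F_i)$. The computation in Lemma \ref{step} shows that, in the original variables, the plane $\{p=(F_2-\tilde F_2)\xi\}$ is invariant. The map acts on it by the transfer matrix of $(\tilde F_i)$. By Lemma \ref{hessians}(2), the small eigenvalue therefore has a differential of real rank two in $(c_3,c_4)$. This is (H2).
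\end{proof}

The following theorem is proved in the Appendix. Here $\Delta$ is the unit polydisc of $\C^2$, and all holomorphic maps are assumed real at real points.

\begin{theorem}[\bf Steering by functions of one variable]\label{steering}
Fix a model system, $\tau\in(0,1)$ and $\epsilon_*>0$. There is $\delta>0$ with the following property. Let $\Phi_n$, $n\ge1$, be holomorphic on the ball of radius $10$, and suppose that they satisfy {\rm(H1)} and $|\Phi_n-\Phi_n^\circ|\le\delta\tau^n$. Let $u$ be holomorphic on $\Delta$, with $|u|\le\delta$.

Then there are a compact set $E\subset\R^2$ of positive area, smooth functions $f_{n,i}$ on $\R$ and $u_n$ on $\R^2$ with $C^2$ norms at most $\epsilon_*$, and real analytic maps $z_n(t),s_n(t)$ defined near $E$, such that:
\begin{enumerate}
\item $z_1(t)=(t,\nabla u(t),u(t))$, and $(z_{n+1},s_n)=\Phi_n(z_n,a,b)$ with $a_i=f_{n,i}(s_{n,i})$ and $b_i=f'_{n,i}(s_{n,i})$;
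\item $z_n$ takes its values in the $1$-graph of $u_n$;
\item the $\xi$-component of $z_n$ has norm at most $2$, is injective on $E$, and has an invertible differential.
\end{enumerate}
\end{theorem}

\section{Construction of the contact layer}

\begin{proof}[Proof of Theorem \ref{chains}]
Let $\tau=\max(\rho,1/(2\Lambda))$. Choose $\epsilon_*$ small, and then $r_0$ and $\eps_0$ small. By Lemma \ref{normal}, Theorem \ref{steering} applies to our maps. As initial surface we take that of Lemma \ref{first}. In the new variables it is the $1$-graph of a function of size $O(r_0+\eps_0)$ on $\Delta$.

Now undo the rescaling and \eqref{change}. This takes $1$-graphs of functions with small $C^2$ norm to $1$-graphs of the same kind. For every $n\ge0$ and all $t$ near $E$, we obtain a balanced configuration $(\cc_n(t),y_{n,i}(t))$ with weights $\sigma_{n,i}(t)$. It is as close as we wish to that of Lemma \ref{skeleton}, uniformly in $n$ and $t$. Put $\zeta_{n,t}=\zeta_{n,\cc_n(t)}$, let $X_n(t)$ be its apex, and define $Y_{n,i}(t)$ by \eqref{positions}. By construction,
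\begin{equation}\label{shared}
Y_{n,1}(t)=Y_{n+1,2}(t),\quad\text{and }\zeta_{n,t}=\zeta_{n+1,t}\text{ at this point}.
\end{equation}

\smallskip\noindent\emph{Step 1: the cones lie above each other's contact points.}
We have functions $U_{n,i}$, independent of $t$ and of $C^2$ norm $O(\epsilon_*)$, such that
\begin{equation}\label{gap}
\xi_i\mapsto\Gamma_i^{\eps_n}(\cc_n(t),\xi_i)-U_{n,i}(\xi_i)
\end{equation}
vanishes with its gradient at the $i$-th contact point of $\zeta_{n,t}$. For $n\geq1$, the function $U_{n,2}$ comes from $u_n$, and $U_{n,3},U_{n,4}$ come from the controls. For $n=0$ these three functions are zero, and the gaps are those of Lemma \ref{first}. In all cases $U_{n,1}(\xi)=\frac12U_{n+1,2}(J\xi)$.

The $F_i$ are positive, so the functions \eqref{gap} are strictly convex on a fixed ball that contains all the contact points in question. They are therefore nonnegative there. This gives $\zeta_{n,t'}\ge\zeta_{n,t}$ at $Y_{n,i}(t)$, for all $t,t'\in E$. For $n\ge1$ it also gives $\zeta_{n-1,t'}\ge\zeta_{n,t}$ at $Y_{n,2}(t)$, by \eqref{shared}.

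At $Y_{n,3}(t)$ we have $\zeta_{n-1,t'}>\zeta_{n,t}$, by \eqref{selfsimilar}, Lemma \ref{skeleton}(3) and continuity. Lemma \ref{separation} covers all remaining comparisons at $Y_{n,2}$, $Y_{n,3}$ and $Y_{n,4}$. Those at $Y_{n,1}$ follow from \eqref{shared}. Thus
\begin{equation}\label{lowest}
\zeta_{n,t}(Y_{n,i}(t))\le\zeta_{m,t'}(Y_{n,i}(t))\quad\text{for all }m,n,i\text{ and all }t,t'\in E .
\end{equation}

\smallskip\noindent\emph{Step 2: the kernels.}
Let $\mathbf u_i$ be the unit vector from $X_n(t)$ to $Y_{n,i}(t)$. Up to the reflection $R^n$, these vectors are close to \eqref{directions}. Hence $\sum c_i\mathbf u_i=0$ for some numbers $1\le c_i\le C$. The probability measure with weights proportional to $c_i/|Y_{n,i}-X_n|$ has barycenter $X_n$. It gives mass at least $\eps_n/C$ to each of the four points.

The probability measures on these points with barycenter $X_n(t)$ form a segment. Let $P^\pm_{n,t}$ be its endpoints, labelled so that
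\[
P^+_{n,t}-P^-_{n,t}=D_n(t)\sum_i\sigma_{n,i}(t)\,\delta_{Y_{n,i}(t)},\qquad D_n(t)\ge\eps_n/C .
\]
Each endpoint omits one of the points. It omits only one, because no two $\mathbf u_i$ are opposite. The two omitted points have weights of opposite signs, so they differ. Together with \eqref{positions} and \eqref{lowest}, this proves (2) and (3).

\smallskip\noindent\emph{Step 3: the masses.}
Put $W_n=D_n^{-1}\prod_{j<n}\sigma_{j,1}$. Since $0<\sigma_{j,1}\le2\Lambda^{-1}\tan\vartheta$, we have
\[
W_n\le C\eps_0^{-1}(4\tan\vartheta)^n .
\]
This gives the summability in (4). In the sum $\sum_nW_n(P^+_{n,t}-P^-_{n,t})$, the masses at $Y_{n,1}$ and $Y_{n+1,2}$ cancel, since $\sigma_{n+1,2}=-1$. The points $Y_{n,3}$ and $Y_{n,4}$ lie on the axes. What remains is $-\delta_{Y_{0,2}(t)}$, and $Y_{0,2}(t)$ has the form $Y(s(t))$ by Lemma \ref{first}. This proves (4).

\smallskip\noindent\emph{Step 4: the apexes.}
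The bounds in (1) hold for small $\eps_0$. By Lemma \ref{skeleton}(1), the apexes lie in the open quadrant, and those of different levels have different norms.

Suppose that $X_n(t)=X_n(t')$. By \eqref{lowest}, the affine function $\zeta_{n,t'}-\zeta_{n,t}$ is nonnegative on one quadrilateral and nonpositive on another. Both contain the apex in their interior, so the two cones coincide. The function \eqref{gap} for $i=1$ has a unique minimum, so $z_{n+1}(t)=z_{n+1}(t')$. Hence $t=t'$.

Finally, suppose that $dX_n$ vanishes on some tangent vector. Differentiating the vanishing of \eqref{gap} at its critical point gives $\partial_\cc G_i^{\eps_n}\,d\cc_n=0$. On that vector, the affine function $d\alpha+d\gamma\cdot y$ therefore vanishes at $y_{n,1}$, $y_{n,2}$ and $\eps_ny_{n,4}$. So $d\cc_n=0$. The critical point of \eqref{gap} for $i=1$ is nondegenerate, so $dz_{n+1}=0$ as well. By Theorem \ref{steering}(3), the vector is zero. This proves (1).
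\end{proof}

\appendix
\section{Proof of the steering theorem}

The plane $\{p=0,\ S=0\}$ is invariant under the uncontrolled model, but deviations from it grow like $\kappa^n$. We proceed in rounds. In each round, polynomial controls first remove the deviation to high order at the center of each piece. Quadratic controls then cut the piece into much smaller ones and isolate these from each other. We write $j^1u(\xi)=(\xi,\nabla u(\xi),u(\xi))$.

Call a time $n$ \emph{good} if $|v_{n,i}\cdot e_1|\ge c_0$ for both $i$. The rotation is irrational, so we can fix $c_0>0$ such that any $20$ consecutive times contain at most two bad ones. They then contain six consecutive good ones. Controls will vanish at bad times.

A \emph{cell} is a segment $I=\xi_I+(-\ell,\ell)e_1$ of the horizontal axis. At a good time, disjoint cells have disjoint images under $\xi\mapsto v_{n,i}\cdot\xi$, so they can be given independent controls. The model is unchanged when $\xi$ is translated, if $s$ is translated accordingly. It is also unchanged when $\xi,p,b,s$ are multiplied by a number $g$ and $S,a$ by $g^2$.

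\begin{lemma}\label{moves}
There is $C$ with the following property. Given a block of $20$ consecutive times and a matrix $A$ with $|A-I|\le1/C$, there are numbers $|c_{n,i}|\le C|A-I|$, vanishing at bad times, such that the model with controls $\frac12c_{n,i}s^2$ sends $(\xi,0,0)$ to $(A\xi,0,0)$ for all $\xi$.

At intermediate times, the image of the plane is the $1$-graph of a quadratic form of norm at most $C|A-I|$, and $\xi$ has moved by at most $C|A-I||\xi|$.
\end{lemma}

\begin{proof}
Use six consecutive good times. By (H1), for small $c$ the plane is sent to the $1$-graph of a form $\frac12\xi\cdot B(c)\xi$, and the $\xi$-component is given by a linear map $A(c)$. If the block ends at time $n_1$, then to first order
\[
A(c)=I-\sum c_{n,i}w_{n,i}v_{n,i}^T,\qquad B(c)=\sum\kappa^{n_1-n}c_{n,i}v_{n,i}v_{n,i}^T .
\]
We claim that $c\mapsto(A,B)$ is a submersion at $0$. A functional annihilating the range of its differential is given by a matrix $A^*$ and a symmetric matrix $B^*$ with
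\[
w_{n,i}\cdot A^*v_{n,i}+\kappa^{-n}\,v_{n,i}\cdot B^*v_{n,i}=0
\]
at the six times, for both $i$.

In complex notation write $A^*v=\alpha_1v+\alpha_2\bar v$ and $B^*v=\alpha_3v+\alpha_4\bar v$, with $\alpha_3$ real. Let $\varphi$ be the angle of $O$. The left side above is a combination of geometric sequences with the six distinct ratios $1$, $e^{\pm2\mathrm i\varphi}$, $\kappa^{-1}$ and $\kappa^{-1}e^{\pm2\mathrm i\varphi}$. So all its coefficients vanish. By (H2), the vectors $v_i,w_i$ are nonzero. Hence $\alpha_2=\alpha_3=\alpha_4=0$, and $\operatorname{Re}(\alpha_1\bar w_iv_i)=0$ for both $i$. By (H2) again, $\alpha_1=0$.

The implicit function theorem now solves $A(c)=A$, $B(c)=0$. The constants are uniform, since shifting time only rotates the system.
\end{proof}

For a large integer $j$ put
\[
K=K_j=2^{j^4},\qquad\eta=j^{-2},\qquad h=K^{-6}.
\]
Take any grid of squares of half-side $K^{-4}$, with sides parallel to the axes. Shrink each closed square that meets $[-2/K,2/K]^2$ by the factor $1-\eta$ about its center. We call the resulting squares \emph{tiles}, and regard them as subsets of $\{p=0,\ S=0\}$.

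\begin{lemma}\label{cut}
There is $T_*$, depending only on the model, $\tau$ and $\epsilon_*$, such that the following holds for large $j$. From any starting time, there are model controls of $C^2$ norm at most $\epsilon_*/2$, acting for a time between $30\log K/|\log\tau|$ and $T_*\log K$, such that:
\begin{enumerate}
\item At each time, the controls are quadratic polynomials within distance $K^{-20}$ of the values of $s$ taken on any one tile. They are supported in the images of the cell $(-1,1)e_1$.
\item At each time, the $\xi$-component on each tile is an affine map with singular values in $[h^2/2,2]$. The images of distinct tiles are at least $K^{-18}$ apart.
\item At each time, all moved tiles lie in the $1$-graph of a smooth function supported in $(-1,1)^2$, of $C^2$ norm at most $\epsilon_*/2$. This function is quadratic within distance $K^{-20}$ of each moved tile.
\item At the end, each tile is back in $\{p=0,\ S=0\}$. It has been scaled by $h^2$, turned by a right angle and translated. The centers of the moved tiles are the centers of disjoint cells of half-length $K^{-10}$ in $(-1,1)e_1$.
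\end{enumerate}
\end{lemma}

\begin{proof}
We perform the following linear maps, each about the center of the cell concerned.
\begin{enumerate}
\item[(i)] In the cell $(-1,1)e_1$, apply $\diag(1,h)$.
\item[(ii)] Pass to the cells of half-length $K^{-4}$ cut out by the columns of the grid. In each of them apply $\diag(h,1)$, and then a quarter turn. Each column of tiles has now become a row along the axis, scaled by $h$.
\item[(iii)] In the same cells, apply $\diag(1,h)$.
\item[(iv)] Pass to cells of half-length $hK^{-4}$, one for each tile. In each of them apply $\diag(h,1)$.
\end{enumerate}
Each map is written as a product of maps $A$ of the same type close to the identity, and each factor is realized by Lemma \ref{moves}. We have to localize the controls and count the factors. Let $\ell$ be the half-length of the current cell $I$, and let $c_1,c_2$ be small constants.

Suppose first that the tiles of $I$ lie within $c_2\ell$ of $\xi_I$. Take $|A-I|\le c_1$. Multiply each control by a cutoff supported in the interval $v_{n,i}\cdot I$ and equal to $1$ on its middle half. Its $C^2$ norm is then $O(c_1)$, and the cutoff does not affect the tiles.

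This situation prevails except at the start of (ii) and (iv). There the tiles lie within $(1-\eta)\ell$ of $\xi_I$ horizontally, and within $3\ell/K^3$ vertically. In this case take $|A-I|\le c_1\eta^2$. At good times the tiles then satisfy
\[
|s_i-v_{n,i}\cdot\xi_I|\le(1-\tfrac34\eta)\,\ell\,|v_{n,i}\cdot e_1| .
\]
Use a cutoff equal to $1$ on the central fraction $1-\eta/2$ of the interval. The $C^2$ norm is $O(|A-I|\eta^{-2})=O(c_1)$. After $O(\eta^{-2})=O(\log K)$ blocks the tiles lie within $c_2\ell$ of $\xi_I$, and we are back in the first situation.

All remaining parts of (i)--(iv) take $O(\log K)$ blocks. We add idle steps if this is needed for the lower bound on the duration. For (3), cut off the quadratic forms of Lemma \ref{moves} in the same way, inside the squares $\xi_I+(-\ell,\ell)^2$. All margins and all gaps between tiles are at least a constant times $\eta K^{-16}$, which gives the stated distances.
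\end{proof}

\begin{proof}[Proof of Theorem \ref{steering}]
We shall choose an integer $m$, and then a large integer $j_0$. Given these, choose $\delta_{j_0}>0$ so small that the numbers defined by $\delta_{j+1}=\delta_j/K_j$ satisfy
\[
\delta_j\le K_j^{-m}\quad\text{for all }j\ge j_0 .
\]
This is possible because $\sum_{j_0\le i<j}i^4-mj^4\to\infty$. Put $\delta=\delta_{j_0}^2$.

At the start $n_j$ of round $j$ we shall have finitely many disjoint cells $I\subset(-1,1)e_1$, of a common half-length $g_j$, with
\begin{equation}\label{noise}
\delta\tau^{n_j}\le\delta_j^2g_j^2 .
\end{equation}
Each cell comes with a compact set $E_I$ of parameters, and a holomorphic function $u_I$ on $\xi_I+g_j\Delta$ with $|u_I|\le\delta_jg_j^2$. The sets $E_I$ are disjoint. Near $E_I$, the map $z_{n_j}$ takes values in the $1$-graph of $u_I$. On $E_I$, its $\xi$-component lies in $\xi_I+[-g_j/K_j,g_j/K_j]^2$.

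We start with $n_{j_0}=1$, the single cell $(-1,1)e_1$, $u_I=u$ and $E_I=[-1/K_{j_0},1/K_{j_0}]^2$.

To carry out round $j$, fix a cell, translate its center to $0$ and rescale by $g_j$. By \eqref{noise}, the true maps now differ from the model by at most $\delta_j^2$. Undoing this rescaling does not increase $C^2$ norms. The functions built for different cells will have disjoint supports, and are simply added.

For the polynomial controls used below, the implicit equation for $s$ is a contraction, because their second derivatives are small. So each step is a holomorphic map of $z$. By (H1) it preserves the relation $dS=p\cdot d\xi$.

\smallskip\noindent\emph{Step 1: flattening.}
Among the next $T_0=20(m+1)$ times choose $m+1$ good ones. The corresponding vectors $v_{n,3}$ span distinct lines, with angles bounded below in terms of $m$. For each $l\le m$, the powers $(v_{n,3}\cdot\xi)^l$ span the homogeneous polynomials of degree $l$, by Vandermonde's determinant. So the Taylor polynomial $P$ of $u_I$ of degree $m$ at $0$ can be written as
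\[
P(\xi)=-\sum_n\kappa^{-(n-n_j)}f_n(v_{n,3}\cdot\xi),
\]
where the $f_n$ are polynomials with coefficients $O_m(\delta_j)$. Use the $f_n$ as controls for $i=3$, and set all other controls to zero.

Follow the element $j^1u_I(\xi^0)$, for $\xi^0\in\frac12\Delta$. During these $T_0$ steps, each of $\xi-\xi^0$, $p$, $b$ and $s_i-v_{n,i}\cdot\xi^0$ is $O_m(\delta_j)$. The final value of $S$ is therefore $\kappa^{T_0}(u_I-P)(\xi^0)+O_m(\delta_j^2)$.

By Cauchy's estimates, $\xi^0\mapsto\xi$ is $C^1$-close to the identity on $\frac13\Delta$. So at each step the surface is the $1$-graph, over $\frac14\Delta$, of a holomorphic function of size $O_m(\delta_j)$. The last of these functions is $\tilde u=\kappa^{T_0}(u_I-P)+O_m(\delta_j^2)$. Since $\delta_j\le K^{-m}$, it follows that
\begin{equation}\label{flat}
|\tilde u|+|\nabla\tilde u|\le C_m\delta_jK^{-m}\quad\text{on }6K^{-1}\Delta .
\end{equation}

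The orbits issued from $E_I$ stay over $[-2/K,2/K]^2$. We may thus cut off the controls and the graph functions at a fixed scale without affecting them. This defines $f_{n,i}$ and $u_n$ during Step 1, with $C^2$ norms $O_m(\delta_j)\le\epsilon_*$.

\smallskip\noindent\emph{Step 2: cutting.}
Average over translations of the grid. This gives a grid for which the parameters $t\in E_I$ now lying over a tile have area at least $(1-\eta)^2|E_I|$. Keep these parameters, which form one compact set for each tile. Apply the controls of Lemma \ref{cut}.

Fix a tile, with center $\xi_*$, and consider the quadratic polynomials that act on it in Lemma \ref{cut}(1), without cutoffs. With these controls, compare the true orbit of $j^1\tilde u(\xi^0)$ with the model orbit of $(\xi^0,0,0)$, for $\xi^0\in\xi_*+3K^{-1}\Delta$.

The model orbits stay within $O(1/K)$ of the origin. On the unit ball, the model steps are Lipschitz with a constant $C$ independent of $m$, and the true steps differ from them by $O(\delta_j^2)$. By \eqref{flat}, the distance between the two orbits is always at most
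\begin{equation}\label{shadow}
(2C)^{T_*\log K}\,C_m\delta_jK^{-m}\le\delta_jK^{-100}.
\end{equation}
Here we choose $m>101+T_*\log(2C)$, and then $j_0$ large. This is legitimate because neither $T_*$ nor $C$ depends on $m$.

By Lemma \ref{cut}(1), the true orbits that start over the tile stay where the cutoffs equal $1$. So they are orbits for the actual controls. By \eqref{shadow}, Lemma \ref{cut}(2) and Cauchy's estimates, the map $\xi^0\mapsto\xi$ is injective on $\xi_*+2K^{-1}\Delta$ at every time, and has an invertible differential. Distinct tiles have disjoint images. This maintains assertion (3) of the theorem.

On the complex $K^{-20}$-neighborhood of the moved tile, the true surface is the $1$-graph of a holomorphic function. This function differs by $O(\delta_jK^{-100})$ from the quadratic polynomial in Lemma \ref{cut}(3). Cut off the difference at scale $K^{-20}$, which gives a function of $C^2$ norm $O(K^{-60})$. Add these corrections, one for each tile, to the function of Lemma \ref{cut}(3). This defines $u_n$ during Step 2.

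\smallskip\noindent\emph{Step 3: the next round.}
Put $g_{j+1}=g_jK^{-13}$, and center the new cells at the centers of the moved tiles. They are disjoint by Lemma \ref{cut}(4).

In the present units, the final surface of a tile is a $1$-graph over the polydisc of radius $h^2/K=K^{-13}$ about the new center. Its function is bounded by $C\delta_jK^{-100}\le\delta_{j+1}K^{-26}$. The retained orbits lie within $2K^{-16}\le K^{-13}/K_{j+1}$ of the center, since $K_{j+1}\le K^2$ for large $j$. Finally, the right side of \eqref{noise} has been multiplied by $K^{-28}$, and the left side by at most $K^{-30}$. So the induction hypotheses hold for $j+1$.

Let $E$ be the set of parameters retained in every round. It is compact, and its area is at least
\[
4K_{j_0}^{-2}\prod_{j\ge j_0}(1-j^{-2})^2>0. \qedhere
\]
\end{proof}

\begin{thebibliography}{9}

\bibitem{A} G. Alberti, \emph{A Lusin type theorem for gradients}, J. Funct. Anal. \textbf{100} (1991), 110--118.

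\bibitem{BJ} M. Beiglb\"ock and N. Juillet, \emph{On a problem of optimal transport under marginal martingale constraints}, Ann. Probab. \textbf{44} (2016), 42--106.

\bibitem{DM} H. De March, \emph{Local structure of multi-dimensional martingale optimal transport}, arXiv:1805.09469.

\bibitem{GKL} N. Ghoussoub, Y.-H. Kim and T. Lim, \emph{Structure of optimal martingale transport plans in general dimensions}, Ann. Probab. \textbf{47} (2019), 109--164; arXiv:1508.01806.

\bibitem{HK} D. Hobson and M. Klimmek, \emph{Robust price bounds for the forward starting straddle}, Finance Stoch. \textbf{19} (2015), 189--214.

\bibitem{L1} T. Lim, \emph{Optimal martingale transport between radially symmetric marginals in general dimensions}, arXiv:1412.3530v3.

\bibitem{L2} T. Lim, \emph{Geometry of vectorial martingale optimal transportations and duality}, arXiv:1611.01496.

\bibitem{LS} B. F. Logan and L. A. Shepp, \emph{Optimal reconstruction of a function from its projections}, Duke Math. J. \textbf{42} (1975), 645--659.

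\end{thebibliography}

\end{document}
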